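# ON THE UNIFORM CONVERGENCE AND EXCEPTIONAL TARGETS OF A TWO–DIMENSIONAL STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Makowski proved the a.s. convergence of a Robbins–Monro scheme which steers a ratio of average reward to average cycle length to a fixed target, by switching between two input distributions. We run their scheme for all targets at once, on the same two independent i.i.d. input sequences. For integrable inputs with cycle lengths at least one, the convergence is uniform on compact intervals of admissible targets. The usual rates cannot be made uniform. If the inputs are also bounded, with bounded conditional reward densities, the largest error in the local time after $k$ steps is a.s. asymptotic to $\Lambda\log\log k/\sqrt k$, with an explicit $\Lambda>0$. The iterates obey a law of the same form unless the cycle length is a constant. For such inputs there is thus no uniform central limit theorem, and the law of the iterated logarithm fails on a dense set of targets. A lattice example shows that the density assumption cannot be dropped.

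## 1. INTRODUCTION

In [10] Ma and Makowski studied a two–dimensional stochastic approximation whose input distribution depends on whether the ratio of the two components exceeds a target $v$. By a decoupling change of variables they proved that the iterates converge a.s. They also reported that the local time $R_k(v)$, the fraction of steps spent below the target, converges a.s. to a constant $r^*(v)$. The null set in these statements depends on $v$. This matters when the target is chosen after the rule has been tried on recorded or simulated inputs, and so we ask how far the results can be made uniform in $v$.

Convergence itself turns out to be uniform under first moments alone. Our main result is that the rate must deteriorate, and it says exactly by how much. Suppose the inputs are bounded and satisfy the independence and density conditions of Section 2. At a fixed target the error is $O(\sqrt{\log\log k/k})$ a.s. Over a compact interval $J$ of admissible targets we prove that

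$$\lim_k\ \frac{\sqrt k}{\log\log k}\ \sup_{v\in J}|R_k(v)-r^*(v)|=\Lambda\quad a.s. \tag{1.1}$$

with an explicit $\Lambda>0$. The iterated logarithm stands outside the square root, and (1.1) is a true limit. The cause is that two schemes with targets a small distance $\delta$ apart take different decisions for a fraction of the time of order $1/\log(1/\delta)$. Incremental variances of this order are a classical borderline case, in which a Gaussian process just fails to be bounded.

Estimating a whole performance curve from one simulation of a threshold rule was considered by L'Ecuyer and Vázquez–Abad [8]. Uniform convergence in the parameter of a random recursion is known under contraction or monotonicity conditions [11], but here the update is neither continuous nor monotone. The work closest to ours is that of Gorodetski and Kleptsyn [6]. For double rotations of the circle with uniform noise, they gave a criterion for two orbits of the same random map to stay together for a fraction of the time tending to one. We borrow their view of the distance between two orbits as a slowed–down Markov chain. To the best of our knowledge, the sharp asymptotics under a parameter mismatch and the law (1.1) are new.

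Section 2 describes the schemes, and Section 3 proves uniform convergence. The estimate for two neighboring targets is derived in Section 4 and leads to (1.1) in Section 5. Exceptional targets and lattice inputs are discussed in Section 6.

As for notation, $\mathbf 1[\cdot]$ is an indicator, $\mu(\varphi)$ is the integral of $\varphi$ against $\mu$, and $C$ is a finite constant which may change from line to line.

## 2. THE FAMILY OF STOCHASTIC APPROXIMATION SCHEMES

Two inputs $(\overline\zeta_k,\overline\tau_k)$ and $(\underline\zeta_k,\underline\tau_k)$ are available at step $k=1,2,\ldots$, and $\mathcal H_k$ is the $\sigma$–field generated by the inputs up to step $k$. For a target $v$, put $Z_0(v)=T_0(v)=0$, define the *decision* $\sigma_k(v):=\mathbf 1[Z_k(v)\le vT_k(v)]$, and set

$$\begin{bmatrix}Z_{k+1}(v)\\ T_{k+1}(v)\end{bmatrix}=\begin{bmatrix}Z_k(v)\\ T_k(v)\end{bmatrix}+\frac1{k+1}\begin{bmatrix}\zeta_{k+1}(v)-Z_k(v)\\ \tau_{k+1}(v)-T_k(v)\end{bmatrix}. \tag{2.1}$$

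Here $(\zeta_{k+1}(v),\tau_{k+1}(v))$ is the overlined input of step $k+1$ if $\sigma_k(v)=1$, and the underlined one otherwise. For each $v$ this is the scheme of [10]. All our results concern this particular coupling of the targets. The local time is $R_k(v):=k^{-1}\sum_{i=0}^{k-1}\sigma_i(v)$.

The following two conditions are always in force.

**(H1)** The overlined and underlined inputs form two independent i.i.d. sequences of integrable rvs, with $\overline\tau_k\ge1$ and $\underline\tau_k\ge1$.

**(H2)** With $\overline m$ and $\underline m$ denoting their means, the interval of admissible targets
$$I:=\{v:\ \underline m(\zeta)-v\,\underline m(\tau)<0<\overline m(\zeta)-v\,\overline m(\tau)\}$$
is not empty.

The exact rate requires a third.

**(H3)** The inputs are bounded. For each of the two input distributions, $\zeta$ has a conditional density $p_\tau$ given $\tau$, bounded uniformly in $\tau$.

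Throughout, $J$ is a compact subinterval of $I$ of positive length. Write $\Delta m:=\overline m-\underline m$, and for either input put

$$\nu(v):=\zeta-v\tau,\qquad \varepsilon:=\Delta m(\zeta)\,\tau-\Delta m(\tau)\,\zeta .$$

This is the change of variables of [10]; it gives $\overline\varepsilon$ and $\underline\varepsilon$ the same mean. Set $Y(v):=\overline\nu(v)-\underline\nu(v)$ and $\Delta(v):=\mathbf EY(v)$, which is positive on $I$. The limits found in [10] are

$$r^*(v)=-\frac{\mathbf E\,\underline\nu(v)}{\Delta(v)},\qquad T^*(v)=\underline m(\tau)+r^*(v)\Delta m(\tau),\qquad Z^*(v)=vT^*(v).$$

The rvs $S_k(v):=k(Z_k(v)-vT_k(v))$ form a Markov chain, which moves by $\overline\nu_{k+1}(v)$ when $S_k(v)\le0$ and by $\underline\nu_{k+1}(v)$ otherwise. If the decisions $\sigma_0,\ldots,\sigma_{k-1}$ are constant on an interval of targets, then $S_k$ is affine and decreasing there. By induction, the decisions are right–continuous step functions of $v$.

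Let $g$ be a centered function of the two inputs, with value $g_i$ at step $i$. We introduce the martingales

$$W_k(v;g):=\sum_{i=0}^{k-1}e_i(v)\,g_{i+1},\qquad e_i(v):=2\sigma_i(v)-1 .$$

Let a tilde denote centering. Since $\varepsilon=\Delta(v)\tau-\Delta m(\tau)\nu(v)$ has mean $\Delta(v)T^*(v)$, summing the selected inputs gives

$$2k\Delta(v)\,(T_k(v)-T^*(v))=W_k(v;\overline\varepsilon-\underline\varepsilon)+\sum_{i=1}^k(\overline\varepsilon_i+\underline\varepsilon_i)^\sim+2\Delta m(\tau)S_k(v), \tag{2.2}$$

$$2k\Delta(v)\,(R_k(v)-r^*(v))=-W_k(v;\widetilde Y(v))-\sum_{i=1}^k(\overline\nu_i(v)+\underline\nu_i(v))^\sim+2S_k(v). \tag{2.3}$$

## 3. A UNIFORM CONVERGENCE PROOF

We begin with the last terms in (2.2)–(2.3).

**Lemma 3.1.** *Under* **(H1)–(H2)**, *$\sup_J|S_k(v)|=o(k)$ a.s. If the inputs are bounded, then $\mathbf P[\sup_J|S_k(v)|>x]\le Ce^{-x/C}$ for all $k$ and $x\ge 0$.*

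**Proof.** Let $v_0=\min J$. If $S_k(v)>0$ and $j<k$ is the last time with $S_j(v)\le0$, then
$$S_k(v)\le\overline\nu_{j+1}(v_0)+\sum_{i=j+2}^k\underline\nu_i(v_0).$$
The summands have negative mean. By the law of large numbers, the positive part of the right side is $o(k)$ uniformly in $j$. For bounded inputs, Hoeffding's inequality summed over $j$ gives the tail bound. Negative values are treated in the same way, using $\max J$. ∎

For the martingale terms we describe every decision sequence by an adapted rule with few corrections, a device from online learning [1].

**Lemma 3.2.** *Under* **(H1)–(H2)**, *$\sup_J|W_k(v;g)|=o(k)$ a.s. for every integrable centered $g$.*

**Proof.** By truncation, scaling and the law of large numbers, we may assume $|g|\le1$. Fix a large integer $M$. Let $\mathcal R_i$ be the finite set of ratios $\sum\zeta/\sum\tau$ obtained by choosing one input at each of the steps $i+1,\ldots,i+j$, for some $1\le j\le M$.

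For each $V\in J$ there is an $\eta>0$ such that $\mathcal R_i$ meets $\{r:0<|r-V|<2\eta\}$ with probability less than $1/M$. Call $i$ *rare* when this happens. A.s., for large $k$, fewer than $k/M$ times $i<k$ are rare. By compactness, it suffices to treat the targets $v\in J$ with $|v-V|<\eta$.

Take a point $w$ in a $k^{-2}$–net of $J$ and a set $\mathcal E\subset\{1,\ldots,k-1\}$. They define the following adapted rule. Let $\hat S_i$ be the sum of $\nu(w)$ over the inputs that the rule has selected so far, and call $i$ a *tie* if $|\hat S_i|\le\eta/4$. At time $0$, and at times which are not ties, the decision is $\mathbf 1[\hat S_i\le0]$. At any other tie the rule repeats its decision from the preceding tie, unless $i\in\mathcal E$, in which case it takes the opposite one.

Given $v$, let $w$ be the nearest point of the net. For large $k$ and all $i<k$, we have $|S_i(v)-\hat S_i|<\eta/4$ as long as the rule and the scheme have taken the same decisions. Hence some set $\mathcal E$ of ties makes the rule reproduce $\sigma_0(v),\ldots,\sigma_{k-1}(v)$.

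To bound its size, consider consecutive ties $i<j$. Apart from at most $2k/M$ pairs, $j-i\le M$ and $i$ is not rare. For such a pair $S_j(v)-S_i(v)=(r-v)\sum\tau$ with $r\in\mathcal R_i$. The left side is less than $\eta$ in absolute value, so $|r-V|<2\eta$, and therefore $r=V$. Thus $S_j(v)-S_i(v)$ has the sign of $V-v$, which excludes one of the two possible changes of decision. The two kinds of change alternate, whence $|\mathcal E|\le4k/M+1$.

For large $k$ there are at most $e^{\beta_Mk}$ such rules, where $\beta_M\to0$ as $M\to\infty$. By Azuma's inequality, the martingale of any one rule exceeds $2\sqrt{\beta_M}\,k$ in absolute value with probability at most $2e^{-2\beta_Mk}$. Apply the Borel–Cantelli lemma and let $M\to\infty$. ∎

Since $\nu(v)$ and $Y(v)$ are affine in $v$, the two lemmas and (2.2)–(2.3) yield the following.

**Theorem 3.3.** *Under* **(H1)–(H2)**, *a.s. $(Z_k,T_k,R_k)$ converges to $(Z^*,T^*,r^*)$ uniformly on compact subsets of $I$.*

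## 4. TWO NEIGHBORING TARGETS

We first collect some facts on oscillating random walks [7]. For a rv $A$ with positive mean and i.i.d. copies $A_i$, put
$$q(A):=\mathbf P[A_1+\cdots+A_n>0\text{ for all }n\ge1]>0 .$$
Let $A$ and $B$ be bounded rvs with bounded densities and positive means. The *$(A,B)$–walk* moves from $x\le0$ to $x+A$, and from $x>0$ to $x-B$. Denote its kernel by $P$, and put $\varphi_a(x):=\sqrt{a^2+x^2}$.

**Lemma 4.1.** *(i) The walk has a unique invariant probability. It has a continuous density $p$, and $p(0)=q(A)q(B)/(\mathbf EA+\mathbf EB)$.*

*(ii) Probability measures $\mu_n$ with $\liminf_n\mu_n(P\varphi_a-\varphi_a)\ge0$ for all $a>0$ are tight.*

*(iii) If the measures $\mu_n$ are tight with bounded masses, and $\mu_n(P\varphi-\varphi)\to0$ for all bounded Lipschitz $\varphi$, then every weak limit point is a multiple of $p(x)dx$.*

**Proof.** (i) An invariant measure was found by Borovkov [2]; we use the form in [13, Theorem 1]. Let $H_A$ be the first ascending ladder height of the random walk with steps $A$. Let $U_A$ be the renewal measure of the absolute values of its defective descending ladder heights. Define $H_B,U_B$ likewise. Then the function whose values at $x>0$ and at $-x$ are, respectively,
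$$\int_{[0,x]}\mathbf P[H_A>x-y]\,U_B(dy)\qquad\text{and}\qquad\int_{[0,x]}\mathbf P[H_B>x-y]\,U_A(dy)$$
is an invariant density. It tends to $1$ at the origin. The mass of $U_A$ is $1/q(A)$, and $\mathbf EH_A=\mathbf EA/q(A)$ [4, Chapter XII]. The total integral is therefore $(\mathbf EA+\mathbf EB)/(q(A)q(B))$.

Any invariant probability has a density. By invariance, this density is a sum of two convolutions of integrable with bounded functions, so it is continuous. Choose $a,b>0$ in the supports of $A,B$ with $a/b$ irrational. The support of an invariant probability contains some $x\notin a\mathbb Z+b\mathbb Z$. It then contains the orbit of $x$ under the map which adds $a$ to negative points and subtracts $b$ from positive ones. This orbit enters $(-b,a)$ and follows an irrational rotation there. Every invariant density is thus positive on a dense open subset of $(-b,a)$. No two invariant probabilities are mutually singular, and uniqueness follows.

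(ii) Since $0\le\varphi_a''\le1/a$, Taylor's formula gives $P\varphi_a(x)-\varphi_a(x)\le C/a-|x|/(C\varphi_a(x))$. Hence $\limsup_n\mu_n\{|x|\ge a\}\le C/a$.

(iii) A limit point $\mu$ of $\mu_n$ is also a limit point of $\mu_nP$, so it has a bounded density. As $P\varphi$ is continuous off the origin, $\mu(P\varphi)=\mu(\varphi)$, and (i) applies. ∎

The constant which governs our results is

$$\theta(v):=\frac{q(\overline\nu(v))\;q(-\underline\nu(v))}{q(Y(v))^2}. \tag{4.1}$$

In particular, $\theta(v)=1$ when $\underline\nu(v)<0<\overline\nu(v)$ a.s.

**Proposition 4.2.** *Assume* **(H1)–(H3)** *and fix $V\in I$. Let $v<w$ both tend to $V$, and put $\delta=w-v$. Let $L\ge\delta^{-2}$ be an integer, and start the chains $S_i(v)$ and $S_i(w)$ from any points of $[-\sqrt L,\sqrt L]$. Then, uniformly in $L$ and in the starting points,*

$$h:=\frac1L\sum_{i=0}^{L-1}\mathbf P[\sigma_i(v)\ne\sigma_i(w)]=\frac{2\theta(V)+o(1)}{\log(1/\delta)}. \tag{4.2}$$

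**Proof.** We argue along an arbitrary sequence of such data, and write $\langle X_i\rangle:=L^{-1}\sum_{i=0}^{L-1}\mathbf EX_i$. Let $P$ and $\pi$ be the kernel and invariant density of the $(\overline\nu(V),-\underline\nu(V))$–walk. Let $Q$ and $\rho$ be those of the $(Y(V),Y(V))$–walk. By Lemma 4.1, $\pi(0)/\rho(0)=2\theta(V)$.

Abbreviate $S_i=S_i(v)$ and $\tau_i=\tau_i(w)$, and put
$$D_i:=S_i(v)-S_i(w),\qquad u_i:=D_i/\sqrt\delta,\qquad d_i:=\mathbf 1[\sigma_i(v)\ne\sigma_i(w)] .$$
Then $d_i=1$ exactly when $S_i$ lies in $(0,D_i]$ or in $(D_i,0]$, and

$$D_{i+1}=D_i+\delta\tau_{i+1}-d_i\,\mathrm{sgn}(D_i)\,Y_{i+1}(v). \tag{4.3}$$

So $D_i$ drifts slowly while the decisions agree, and makes nearly a $Q$–step when they do not.

*Step 1: A balance equation.* Put $\chi_i:=d_i/|D_i|$, with $\chi_i=0$ if $d_i=0$. We claim that

$$\mathbf E[\chi_{i+1}|\mathcal H_i]\le C. \tag{4.4}$$

If $d_i=0$, condition also on $\tau_{i+1}$. Then $D_{i+1}$ is known and $S_{i+1}$ has a bounded density, which gives (4.4). If $d_i=1$, then $S_{i+1}(v)$ and $S_{i+1}(w)$ are conditionally independent with bounded densities. In this case (4.4) holds because $1/(|x|+|y|)$ is locally integrable in the plane.

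Let $f$ be one of the test functions
$$f_0(u)=(1+u^2)^{-1/2},\qquad f_1(u)=e^{-\lambda(u+1)^2},$$
where $\lambda>0$ is so small that $2\lambda\,\mathrm{ess\,sup}\,\tau<\pi(0)$ for both inputs. Put $\phi(x)=\delta^{-1/2}f(x/\sqrt\delta)$ and $\psi(u)=|u|f(u)$. The function $\psi$ is bounded and Lipschitz, and $d_i\phi(D_i)=\chi_i\psi(u_i)$. When $d_i=0$,
$$\phi(D_{i+1})-\phi(D_i)=\tau_{i+1}f'(u_i)+O(\sqrt\delta).$$
Sum the increments of $\phi(D_i)$ and shift one index. The boundary terms are $O(\delta^{-1/2}/L)$, so

$$\langle d_i\phi(D_{i+1})\rangle=\langle\chi_{i+1}\psi(u_{i+1})\rangle-\langle(1-d_i)\tau_{i+1}f'(u_i)\rangle+o(1). \tag{4.5}$$

By (4.4) the right side is bounded.

*Step 2: The left side of (4.5).* When $d_i=1$, the increment of $D_i$ is $\overline\nu_{i+1}(v)-\underline\nu_{i+1}(w)$ or $\underline\nu_{i+1}(v)-\overline\nu_{i+1}(w)$, and it has a bounded conditional density. The left side of (4.5) is therefore $O(h)$ for $f_1$, and $O(h\log(1/\delta))$ for $f_0$. We show that, along any subsequence on which $h\ge\sqrt\delta$,

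$$\langle d_i\phi(D_{i+1})\rangle=(\rho(0)+o(1))\,h\log(1/\delta)\qquad\text{for }f=f_0. \tag{4.6}$$

Consider the probability measures $\alpha=\langle d_i\mathbf 1[D_i\in\cdot\,]\rangle/h$ and $\beta=\langle d_i\mathbf 1[D_{i+1}\in\cdot\,]\rangle/h$. For Lipschitz $\varphi$, (4.3) gives
$$\alpha(Q\varphi-\varphi)=\frac{\mathbf E\varphi(D_L)-\varphi(D_0)}{Lh}+O(\delta/h+|v-V|).$$
Here $(1+|D_0|)/(Lh)\to0$, and $\varphi_a(D_L)-\varphi_a(D_0)\ge-|D_0|$. Lemma 4.1 shows that $\alpha$ converges weakly to $\rho(x)dx$.

The densities of $\overline\nu(v)$ and $\underline\nu(v)$ are uniformly bounded and $L^1$–continuous in $v$. Hence the two increment densities converge uniformly to those of $\pm Y(V)$, and the density $p_Y$ of $Y(V)$ is uniformly continuous. The density of $\beta$ at $y$ is thus
$$\int p_Y(|x|-y\,\mathrm{sgn}\,x)\,\alpha(dx)+o(1),$$
uniformly in $y$. It is eventually as close to $\rho(0)$ as we wish on a small fixed interval $[-\eta,\eta]$. The integral of $\phi(y)=(y^2+\delta)^{-1/2}$ over this interval is asymptotic to $\log(1/\delta)$, while $\phi\le1/\eta$ outside it. This proves (4.6).

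Since (4.5) is bounded, it follows that $h\to0$ along the whole sequence.

*Step 3: Asymptotic independence.* Let $G\ge0$ be bounded and Lipschitz, and let $G_i$ stand for $G(D_i)$ or for $G(u_i)$. For bounded measurable $K$ with compact support, we claim that

$$\langle G_iK(S_i)\rangle=\langle G_i\rangle\int K(x)\pi(x)\,dx+o(1). \tag{4.7}$$

Summing the increments of $\varphi_a(S_i)$ and using Lemma 4.1(ii), we see that the measures $\langle\mathbf 1[S_i\in\cdot\,]\rangle$ are tight. So are the measures $\mu=\langle G_i\mathbf 1[S_i\in\cdot\,]\rangle$. Because $h\to0$, we have $\langle|G_{i+1}-G_i|\rangle\to0$. For bounded Lipschitz $\varphi$, summation by parts then gives
$$\mu(P\varphi-\varphi)=\langle G_i(\varphi(S_{i+1})-\varphi(S_i))\rangle+o(1)=o(1).$$
Lemma 4.1(iii) yields (4.7) for continuous $K$. The general case follows by approximation in $L^1$, since the $S_i$, $i\ge1$, have uniformly bounded densities.

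Take $K=\mathbf 1_{(0,\eta)}$ and $\mathbf 1_{(2\eta,\infty)}\le G\le\mathbf 1_{(\eta,\infty)}$. Then $G(D_i)K(S_i)\le d_i$. As $\pi(0)>0$, (4.7) forces $\langle G(D_i)\rangle\to0$. The negative side is symmetric, so

$$\langle\mathbf 1[|D_i|>\eta]\rangle\to0\qquad\text{for every }\eta>0. \tag{4.8}$$

Also $\langle\mathbf 1[D_{i+1}=0]\rangle\le h+1/L\to0$, because $D_i$ increases strictly between disagreements.

*Step 4: The right side of (4.5).* Let $K(x)=\mathbf E\,p_\tau(V\tau-x)$, computed for the input which is used at $x$. This is the density of $P(x,\cdot)$ at the origin, so $\int K\pi=\pi(0)$.

Suppose $d_i=0$ and $D_{i+1}\ne0$. Given $\mathcal H_i$ and $\tau_{i+1}=\tau$, the mean of $\chi_{i+1}$ is the average of $p_\tau(y+v\tau-S_i)$ over $y$ between $0$ and $D_{i+1}$. Hence, for small $\delta$,
$$\big\langle\,|\mathbf E[\chi_{i+1}|\mathcal H_i]-K(S_i)|\,\big\rangle\le C\big\langle d_i+\mathbf 1[|D_i|>\eta]+\mathbf 1[D_{i+1}=0]\big\rangle+\langle\omega(S_i)\rangle,$$
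where $\omega(x)$ is the sum over the two inputs of
$$\mathbf E\sup_{0<|t|\le2\eta}\Big|\frac1t\int_0^tp_\tau(y+v\tau-x)\,dy-p_\tau(V\tau-x)\Big| .$$
We have $\langle\omega(S_i)\rangle\le C\int\omega+C/L$. Moreover $\int\omega\to0$ as $\eta\to0$ and $v\to V$, by Lebesgue's differentiation theorem, continuity of translation in $L^1$, and dominated convergence. Together with Step 3, this shows that the left side tends to zero.

By (4.4), replacing $\psi(u_{i+1})$ by $\psi(u_i)$ in (4.5) costs $O(h+\sqrt\delta)$. Applying (4.7), we arrive at

$$\langle d_i\phi(D_{i+1})\rangle=\big\langle\pi(0)|u_i|f(u_i)-\tau_{i+1}f'(u_i)\big\rangle+o(1). \tag{4.9}$$

*Step 5: Conclusion.* For $f=f_1$ the left side of (4.9) tends to zero. The integrand on the right is $f_1(u)\,(\pi(0)|u|+2\lambda\tau(u+1))$. By the choice of $\lambda$ it is positive, and bounded away from zero when $u$ is bounded. Hence $\langle\mathbf 1[|u_i|\le a]\rangle\to0$ for every $a$.

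For $f=f_0$ the right side of (4.9) therefore tends to $\pi(0)$. The left side is $O(h\log(1/\delta))$, so eventually $h\ge\sqrt\delta$. Now (4.6) applies and gives $h\log(1/\delta)\to\pi(0)/\rho(0)$. ∎

Since (4.2) holds however $v$ and $w$ approach $V$, it also shows that $\theta$ is continuous.

## 5. THE EXACT RATE

In this section $g$ is bounded and centered with unit variance, and $W_k(v)=W_k(v;g)$. Given $k$, let $L=\lceil k^{1/10}\rceil$, and call a time $t$ *good* if $\sup_J|S_t(v)|\le\sqrt L$. For bounded inputs, Lemma 3.1 shows that a time fails to be good with probability at most $Ce^{-\sqrt L/C}$. Put
$$\Gamma_t(v,w):=\frac1L\,\mathbf E\Big[\sum_{i=t}^{t+L-1}e_i(v)e_i(w)\,\Big|\,\mathcal H_t\Big].$$
The next lemma combines Slepian's comparison [12] with Lindeberg's replacement argument.

**Lemma 5.1.** *Assume* **(H1)–(H2)** *with bounded inputs. Let $\mathcal V\subset J$ have $N\le k^{1/40}$ points. Let $G$ be a centered Gaussian vector indexed by $\mathcal V$, with unit variances and covariance $\Gamma$, and let $y\ge0$. If $\Gamma_t\le\Gamma$ entrywise at all good times, then*
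$$\mathbf P\Big[\max_{\mathcal V}W_k/\sqrt k\le\mathbf E\max G-y-1\Big]\le e^{-y^2/2}+Ck^{-1/5}.$$
*If instead $\Gamma_t\ge\Gamma$ at all good times, the same bound holds for the event $\max_{\mathcal V}W_k/\sqrt k>\mathbf E\max G+y+1$.*

**Proof.** Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For real $x$ put
$$\Psi(z)=\prod_{v\in\mathcal V}\varphi(z_v-x),\qquad\Psi_t(z)=\mathbf E\,\Psi\big(z+\sqrt{1-t/k}\;G\big).$$
The partial derivatives of $\Psi_t$ up to order three are bounded by an absolute constant, and $\partial_v\partial_w\Psi_t\ge0$ for $v\ne w$. Also $\Psi_t(z)=\mathbf E\Psi_{t+L}(z+\sqrt{L/k}\,G)$.

Given $\mathcal H_t$, the vector $W_{t+L}-W_t$ is centered, has covariance $L\Gamma_t$, and has entries $O(L)$. By Taylor's formula, $\mathbf E\Psi_{t+L}(W_{t+L}/\sqrt k)-\mathbf E\Psi_t(W_t/\sqrt k)$ equals
$$\frac L{2k}\sum_{v\ne w}\mathbf E\big[\partial_v\partial_w\Psi_{t+L}(W_t/\sqrt k)\,(\Gamma_t-\Gamma)(v,w)\big]+O(N^3L^3k^{-3/2}).$$
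The diagonal terms cancel because $e_i(v)^2=1$.

Sum over $t=0,L,2L,\ldots$. The remainders add up to $O(N^3L^2/\sqrt k)=O(k^{-1/5})$. An incomplete last block contributes $O(NL/\sqrt k)$, and the times which are not good contribute $O(N^2e^{-\sqrt L/C})$. Thus $\mathbf E\Psi(W_k/\sqrt k)-\mathbf E\Psi(G)$ is at most $Ck^{-1/5}$ in the first case, and at least $-Ck^{-1/5}$ in the second.

Finally, $\mathbf 1[\max z\le x]\le\Psi(z)\le\mathbf 1[\max z\le x+1]$. By Gaussian concentration [9], $\max G$ deviates from its mean by $y$ in a given direction with probability at most $e^{-y^2/2}$. ∎

The vectors we compare with are instances of Derrida's generalized random energy model [3].

**Lemma 5.2.** *Fix an even $b\ge4$, an integer $m\ge1$ and $0<\kappa\le m\log b$. For $n>m$ there is a centered Gaussian vector $G$ with unit variances, indexed by the words $(a_m,\ldots,a_{n-1})$ in the digits $0,\ldots,b-1$, such that words which first differ at index $j$ have covariance $1-\kappa/(j\log b)$. As $n\to\infty$,*
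$$\mathbf E\max G\le\sqrt{2\kappa}\,\log n+O(1),\qquad \mathbf E\max_{\text{even digits}}G\ge c_b\sqrt{2\kappa}\,\log n-O(1),$$
*where $c_b$ depends only on $b$ and tends to $1$ as $b\to\infty$.*

**Proof.** Add up independent centered normal terms: a common one with variance $1-\kappa/(m\log b)$, one for each prefix $(a_m,\ldots,a_j)$ with variance $s_j^2=\kappa/(j(j+1)\log b)$, and a further one for each word with variance $\kappa/(n\log b)$. This gives the stated covariance. The last terms add at most $\sqrt{2\kappa}$ to the expected maximum. Note that
$$\sum_{j=m}^{n-1}s_j\sqrt{2\log b}=\sqrt{2\kappa}\,\log n+O(1).$$

Fix the digits before index $j$, and let $M_j$ be the largest sum of prefix terms of levels $j,\ldots,n-1$, with $M_n=0$. The numbers $\lambda_j=\sqrt{2\log b}/s_j$ increase. Bounding the maximum over $a_j$ by a sum, and then using Jensen's inequality, we get
$$\lambda_j^{-1}\log\mathbf Ee^{\lambda_jM_j}\le s_j\sqrt{2\log b}+\lambda_{j+1}^{-1}\log\mathbf Ee^{\lambda_{j+1}M_{j+1}}.$$
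Iteration gives the upper bound.

For the lower bound, choose successively the even digit with the largest prefix term. Then $c_b$ is the expected maximum of $b/2$ independent standard normal rvs, divided by $\sqrt{2\log b}$. ∎

**Proposition 5.3.** *Under* **(H1)–(H3)**,
$$\lim_k\frac{\sup_JW_k(v)}{\sqrt k\,\log\log k}=\max_J\sqrt{8\theta(v)}\quad a.s.$$

**Proof.** Fix $V\in J$, an even $b\ge4$, and numbers $0<\kappa_-<4\theta(V)<\kappa_+$. Let $J'=[v_0,v_0+b^{-m}]\subset J$ be a neighborhood of $V$ relative to $J$, with $m$ large. Proposition 4.2 and the Markov property give

$$\kappa_-(1+1/m)\le(1-\Gamma_t(v,w))\log\frac1{|v-w|}\le\kappa_+ \tag{5.1}$$

at good times, for all $v,w\in J'$ with $|v-w|\ge k^{-1/40}$.

*Step 1: A coarse grid.* Let $n=\lfloor(\log_bk)/40\rfloor$, so that $\log n=\log\log k+O(1)$. Let $\mathcal V_k$ consist of the points $v_0+\sum_{j=m}^{n-1}a_jb^{-j-1}$. Two points whose words first differ at index $j$ are at most $b^{-j}$ apart. If all their digits are even, they are at least $b^{-j-1}$ apart.

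By (5.1), at good times $\Gamma_t$ dominates the covariance of Lemma 5.2 with $\kappa=\kappa_+$. On words with even digits, it is dominated by the covariance with $\kappa=\kappa_-$. Apply Lemma 5.1 with $y=(\log\log k)^{2/3}$. The resulting probabilities are summable along $k_l=\lfloor e^{\sqrt l}\rfloor$. Hence, a.s. along this subsequence,

$$c_b\sqrt{2\kappa_-}-o(1)\le\frac{\max_{\mathcal V_k}W_k}{\sqrt k\,\log\log k}\le\sqrt{2\kappa_+}+o(1). \tag{5.2}$$

*Step 2: A fine grid.* Let $\mathcal W_k$ be the set of endpoints of a division of $J'$ into $k^6$ equal cells. We claim that a.s., for large $k$, every target in $J'$ has the same first $k$ decisions as some point of $\mathcal W_k$.

Consider a cell $[v,w]$. At the first time $i<k$ at which $\sigma_i$ is not constant on it, the affine function $S_i$ vanishes in the cell, so $|S_i(v)|\le Ck^{-5}$. The cell splits into two intervals, one containing $v$ and the other $w$. A third decision sequence can appear only if one of them splits at a later time $j<k$. At the first such time, $\min(|S_j(v)|,|S_j(w)|)\le Ck^{-5}$.

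The conditional densities are bounded, so for given $1\le i<j$ the two inequalities hold together with probability $O(k^{-10})$. Summing over times and cells gives $O(k^{-2})$, and the claim follows.

*Step 3: Comparing the grids.* For $w\in\mathcal W_k$, choose $v\in\mathcal V_k$ with $b^{-n}\le|v-w|\le2b^{-n}$. By (5.1), a block of $L$ steps starting at a good time contains at most $CL/\log k$ disagreements between $v$ and $w$ in conditional mean. By Azuma's inequality for the blocks, there are at most $Ck/\log k$ disagreements before time $k$, except with probability $O(k^{-8})$.

The martingale $W_i(v)-W_i(w)$ has bounded increments, and its predictable variation is four times the number of disagreements. Freedman's inequality [5] therefore gives
$$\mathbf P\big[|W_k(v)-W_k(w)|>a\sqrt k\big]\le2\exp\Big(-\frac{a^2k}{C(k/\log k+a\sqrt k)}\Big)+O(k^{-8}).$$
This is $O(k^{-8})$ for a large constant $a$. Summing over $w$ and using Step 2, we get
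$$\sup_{J'}W_k=\max_{\mathcal V_k}W_k+O(\sqrt k)\quad a.s.$$

*Step 4: Intermediate times.* We have $k_{l+1}-k_l\le Ck_l/\log k_l$. Apply the maximal form of Azuma's inequality at each of the $O(k_l^6)$ points of $\mathcal W_{k_{l+1}}$. With Step 2, this gives

$$\max_{k_l\le k\le k_{l+1}}\ \sup_{J'}|W_k(v)-W_{k_l}(v)|=O(\sqrt{k_l})\quad a.s. \tag{5.3}$$

Thus (5.2) holds along all integers, with $J'$ in place of $\mathcal V_k$. For the upper bound in the proposition, take $\kappa_+$ close to $4\theta(V)$ and cover $J$ by finitely many intervals $J'$. For the lower bound, take $V$ to maximize $\theta$ on $J$, and let $\kappa_-\uparrow4\theta(V)$ and $b\to\infty$. ∎

The main result can now be read off from the decoupling identities. Put

$$\Lambda_R(v):=\frac{\sqrt{2\theta(v)\,\mathrm{Var}\,Y(v)}}{\Delta(v)},\qquad\Lambda_T(v):=\frac{\sqrt{2\theta(v)\,\mathrm{Var}(\overline\varepsilon-\underline\varepsilon)}}{\Delta(v)}. \tag{5.4}$$

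**Theorem 5.4.** *Under* **(H1)–(H3)**, *for every compact interval $J\subset I$ of positive length, we have a.s.*

$$\lim_k\frac{\sqrt k}{\log\log k}\,\sup_{v\in J}|R_k(v)-r^*(v)|=\max_{v\in J}\Lambda_R(v), \tag{5.5}$$

$$\lim_k\frac{\sqrt k}{\log\log k}\,\sup_{v\in J}|T_k(v)-T^*(v)|=\max_{v\in J}\Lambda_T(v). \tag{5.6}$$

*The corresponding limit for $Z_k$ is $\max_J|v|\Lambda_T(v)$.*

**Proof.** The i.i.d. sums in (2.2)–(2.3) are $O(\sqrt{k\log\log k})$ uniformly on $J$, and $\sup_J|S_k|=O(\log k)$ by Lemma 3.1. Both are negligible.

Divide $J$ into intervals of length at most $\eta$. On each of them, freeze $\Delta(v)$ and $\widetilde Y(v)$ at one point, and apply Proposition 5.3 to $g$ and $-g$ after scaling. As $\widetilde Y(v)$ is affine in $v$, the same proposition shows that freezing changes the normalized error by $O(\eta)$ in the limit. Letting $\eta\to0$ gives (5.5)–(5.6). The argument also applies to $Z_k-Z^*=v(T_k-T^*)+S_k/k$. ∎

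Under **(H3)**, $\Lambda_R$ is positive. So is $\Lambda_T$, unless $\overline\tau$ and $\underline\tau$ equal the same constant. As an illustration, take $\tau\equiv1$, with $\overline\zeta$ uniform on $[1,2]$ and $\underline\zeta$ uniform on $[-2,-1]$. For every $J\subset(-1,1)$, however short, the limit in (5.5) is $1/(3\sqrt3)$.

## 6. EXCEPTIONAL TARGETS AND LATTICE INPUTS

Under **(H1)–(H3)**, (5.5) shows that $\sqrt k\,(R_k-r^*)$ is not tight in the supremum norm on any interval, so no central limit theorem holds in that norm. The slow rate is also attained at individual random targets.

**Theorem 6.1.** *Under* **(H1)–(H3)**, *a.s. the inequality*
$$\limsup_k\frac{\sqrt k}{\log\log k}\,|R_k(v)-r^*(v)|\le\Lambda_R(v)$$
*holds for all $v\in I$, with equality on a dense $G_\delta$ subset of $I$. The same is true of $T_k-T^*$ and $\Lambda_T$.*

**Proof.** A.s., (5.5) holds for all $J$ with rational endpoints. The inequality follows from the continuity of $\Lambda_R$.

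Let $O_{k,n}$ be the interior of the set where the normalized error at time $k$ exceeds $\Lambda_R(v)-1/n$. By (5.5) and right–continuity in $v$, the open set $\bigcup_{k\ge n}O_{k,n}$ is dense. The intersection of these sets over $n$ is dense by Baire's theorem, and equality holds on it. The proof for $T_k$ is identical. ∎

At a fixed target, (2.2)–(2.3) and the maximal form of Azuma's inequality give an error $O(\sqrt{\log\log k/k})$ a.s. By Fubini's theorem, the targets at which this bound fails a.s. form a Lebesgue null set.

Finally, the density condition cannot be removed from Theorem 5.4.

**Theorem 6.2.** *Let $\tau\equiv1$ and $\underline\zeta\equiv0$, and let $\overline\zeta$ be uniform on $\{1,2\}$. For $J=[0.10,0.11]$ there is a constant $C$ such that a.s., for large $k$,*
$$C^{-1}\sqrt{\frac{\log k}k}\le\sup_{v\in J}|R_k(v)-r^*(v)|\le C\sqrt{\frac{\log k}k}.$$

**Proof.** By (2.3), it suffices to show that $\sup_J|W_k(v)|$ has order $\sqrt{k\log k}$ for $g=2\overline\zeta-3$. The first $k$ decisions can jump only at fractions with denominator below $k$. All decision sequences are therefore realized on a deterministic set of $O(k^2)$ targets. Azuma's inequality gives the upper bound, and also (5.3) on $J$.

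For the lower bound, note that $S_i(v)$ jumps from $(-v,0]$ into $(0,2)$ and then descends in steps of $v$. Any 21 consecutive times thus include an $i$ with $\sigma_i(v)=0$ and $\sigma_{i+1}(v)=1$. Suppose that $w=v+\delta\in J$, with $\delta>0$, takes the same two decisions. Then $S_i(v)$ and $S_i(w)$ both lie in $(0,1/5)$. Their difference equals $i\delta$ modulo one, so $i\delta$ is at distance less than $1/5$ from an integer.

In each period of length $1/\delta$, this last property fails on a run of at least $\lfloor3/(5\delta)\rfloor\ge60$ times. Any 22 consecutive times in such a run contain a disagreement. Hence there is a constant $\gamma\in(0,1)$ such that, for large $k$, $\Gamma_t(v,w)\le\gamma$ whenever $\delta\ge k^{-1/40}$.

Take a grid of spacing $k^{-1/40}$ in $J$, and a Gaussian vector $G$ on it with unit variances and all correlations equal to $\gamma$. Then $\mathbf E\max G\ge\sqrt{\log k}/C$. Apply Lemma 5.1 with $y=\frac12\mathbf E\max G$. The failure probability is at most a negative power of $k$, which is summable along $k_l$. By (5.3), the lower bound extends to all large $k$. ∎
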